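\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\lesm}{\le_{\rm sm}}
\def\refmark{\par\vskip 2mm\noindent\hangindent=25pt\hangafter=1}

\begin{document}

\begin{center}
{\bf\Large Quantile correlation and sharp Gaussian bounds\\[1mm] for joint probabilities}

\vspace{5mm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
The quantile correlation coefficient of Choi and Shin is the geometric mean of a forward and a reverse quantile regression slope. We show that a uniform version of this geometric mean controls all joint probabilities. Suppose that the conditional quantile functions of $Y$ given $X$ and of $X$ given $Y$ are Lipschitz, uniformly over all levels, and that the geometric mean $\bar\rho$ of the two Lipschitz constants is less than one. Then $P(X\in A,Y\in B)$ is at most the joint probability of two half-lines, with the same marginal probabilities, under a normal law with correlation $\bar\rho$. Thus Borell's noise stability inequality holds with its sharp constant, without normality, densities or moments. For several variables whose partial quantile slopes are bounded by a symmetric nonnegative matrix $R$ with largest eigenvalue below one, the normal law with precision matrix $I-R$ is extremal in the supermodular order, and also for events determined by two disjoint groups of variables. Sharp bounds for tail dependence, maximal correlation and expected shortfall follow. These results come from one comparison theorem on metric spaces, which is proved by an alternating maximization that contracts Lipschitz constants.

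\section{Introduction}

For a normal pair, the correlation coefficient settles how often two events can occur together. Let $C_\rho$ be the normal copula with correlation $\rho$. The theorem of Borell (1985) states that, if $(X,Y)$ is normal with correlation $\rho\ge0$, then
\begin{equation}\label{borell}
P(X\in A,\ Y\in B)\le C_\rho\big(P(X\in A),P(Y\in B)\big)
\end{equation}
for all Borel sets $A,B$. The same bound holds for events determined by $n$ independent copies of the pair. Outside the normal family, the Pearson correlation gives no such guarantee. This matters in finance, where the concern is that several rare losses may happen at once. Tj{\o}stheim et al.\ (2018) survey the measures that have been proposed in its place.

Quantile regression is a common tool for this problem, as in the CoVaR of Adrian and Brunnermeier (2016). Choi and Shin (2018) made a correlation out of it. They observed that the Pearson correlation is the signed geometric mean of two least squares slopes, and replaced these by the $\tau$-quantile regression slopes $\beta_{2.1}(\tau)$ of $Y$ on $X$ and $\beta_{1.2}(\tau)$ of $X$ on $Y$:
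\[
\rho_\tau={\rm sign}(\beta_{2.1}(\tau))\sqrt{\beta_{2.1}(\tau)\beta_{1.2}(\tau)}.
\]
They proposed $\rho_\tau$ as a tail dependence measure and supported the proposal by examples. Their theorems, however, do not relate the coefficient to the probability of a joint tail event. Does a geometric mean of quantile slopes limit joint probabilities as a normal correlation does?

We show that it does, provided that the slopes of the true conditional quantile functions are bounded at every level and every point. If the geometric mean $\bar\rho$ of the two bounds is below one, then (\ref{borell}) holds with $\rho=\bar\rho$, for all events and all $n$ (Theorem \ref{pair}). No other assumption is made on the distribution.

The result extends to $k$ variables. Suppose that the slope in $x_j$ of every conditional quantile of $X_i$, given all the other variables, is at most $R_{ij}$ in absolute value. Suppose also that $R$ is symmetric with largest eigenvalue below one. Then the normal law with precision matrix $I-R$ is the worst case for every joint probability $P(X_1\in A_1,\dots,X_k\in A_k)$ and for the expected shortfall of every integrable sum $\sum f_i(X_i)$, given the marginal probabilities or laws (Theorem \ref{multi}). Events determined by two disjoint groups of variables satisfy (\ref{borell}) with the canonical correlation of that normal law (Theorem \ref{groups}).

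Two lines of earlier work are closest. The first gives sharp inequalities for events. Mossel and Neeman (2015) and Eldan (2015) gave semigroup and martingale proofs of (\ref{borell}); see also Ivanisvili and Volberg (2015). Isaksson and Mossel (2012) and Neeman (2014) treated several normal vectors, and Burchard and Schmuckenschl\"ager (2001) treated spaces of constant curvature. Bakry and Ledoux (1996) and Ledoux (2014) obtained Gaussian comparisons for diffusions under a curvature condition. These results rest on normality, symmetry or a diffusion semigroup. The second line uses coupling conditions on conditional laws, as we do, and begins with Dobrushin (1970). It yields covariance bounds (F\"ollmer, 1982), spectral gaps and concentration (Ollivier, 2009), and entropy inequalities (Caputo et al., 2025; Caputo and Salez, 2024), often under weaker hypotheses than ours. To our knowledge, the sharp inequality for events has not previously been derived from a coupling condition alone.

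The proof attaches an independent normal coordinate to each variable, as in the functional form of (\ref{borell}) in Mossel and Neeman (2015). It then improves one event at a time, much as in the alternating algorithm of Breiman and Friedman (1985). For two events, each improvement amounts to taking a conditional quantile. The slope bounds make the boundaries of the events flatter at every step, until only the normal coordinates matter. The idea of controlling optimizers through their Lipschitz constants is used for entropy by Caputo et al.\ (2025).

Section 2 treats two random variables. Section 3 states the general comparison theorem. Section 4 treats several variables. Section 5 concludes, and the Appendix contains the proofs.

\section{Uniform quantile correlation coefficient}

\subsection{Definition and properties}

Let $X,Y$ be nonconstant random variables, and fix versions of their conditional laws. Put $Q^Y_\tau(x)=\inf\{y:P(Y\le y\mid X=x)\ge\tau\}$, where $x$ ranges over a fixed Borel set of probability one for $X$. Define $Q^X_\tau(y)$ likewise.

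\begin{defn}
Let
\[
\bar\beta_{2.1}=\sup_{0<\tau<1}\sup_{x\ne x'}\left|\frac{Q^Y_\tau(x')-Q^Y_\tau(x)}{x'-x}\right|,\qquad
\underline\beta_{2.1}=\inf_{0<\tau<1}\inf_{x\ne x'}\frac{Q^Y_\tau(x')-Q^Y_\tau(x)}{x'-x},
\]
and define $\bar\beta_{1.2},\underline\beta_{1.2}$ by exchanging $X$ and $Y$. The \emph{uniform quantile correlation coefficient} is
\[
\bar\rho=\sqrt{\bar\beta_{2.1}\bar\beta_{1.2}},
\]
with $\bar\rho=\infty$ if either factor is infinite. If $\underline\beta_{2.1},\underline\beta_{1.2}\ge0$, we also put $\underline\rho=(\underline\beta_{2.1}\underline\beta_{1.2})^{1/2}$.
\end{defn}

The coefficient $\bar\rho$ is symmetric, is invariant under changes of location and scale, and equals $|\rho|$ for a normal pair. If all conditional quantiles are linear in both directions, with bounded slopes, then $\bar\rho^2=\sup_{\tau,\tau'}|\beta_{2.1}(\tau)\beta_{1.2}(\tau')|$. Without linearity, Choi and Shin define the slopes by minimizing the expected check loss over all lines. Their coefficient is still dominated by $\bar\rho$.

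\begin{prop}\label{link}
Assume that $X,Y$ have finite means, that their conditional $\tau$-quantiles are unique, and that $\bar\rho<\infty$. Then $|\beta_{2.1}(\tau)\beta_{1.2}(\tau)|\le\bar\rho^2$.
\end{prop}

The following is the main result for two variables.

\begin{thm}\label{pair}
Assume $\bar\rho<1$.

(i) Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, and put $\mathbf X=(X_1,\dots,X_n)$, $\mathbf Y=(Y_1,\dots,Y_n)$. For all Borel sets $A,B\subset\R^n$, with $u=P(\mathbf X\in A)$ and $v=P(\mathbf Y\in B)$,
\[
C_{-\bar\rho}(u,v)\le P(\mathbf X\in A,\ \mathbf Y\in B)\le C_{\bar\rho}(u,v).
\]

(ii) If $X,Y$ have continuous distribution functions and $\underline\beta_{2.1},\underline\beta_{1.2}\ge0$, their copula $C$ satisfies $C_{\underline\rho}\le C\le C_{\bar\rho}$.
\end{thm}

Normal pairs and half-spaces attain the bounds in (i) for every $u,v,\bar\rho$. The next corollary transfers the inequalities of Gebelein (1941) and Nelson (1973) from the normal law.

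\begin{cor}\label{corr}
Assume $\bar\rho<1$, and let $f,g$ be Borel functions on $\R^n$.

(i) If $f(\mathbf X),g(\mathbf Y)$ have finite positive variances, then $|{\rm corr}(f(\mathbf X),g(\mathbf Y))|\le\bar\rho$. If equality holds and $\bar\rho>0$, then $(f(\mathbf X),g(\mathbf Y))$ is bivariate normal.

(ii) If $p,q\ge1$ and $(p-1)(q-1)\ge\bar\rho^2$, then $E|f(\mathbf X)g(\mathbf Y)|\le\|f(\mathbf X)\|_p\|g(\mathbf Y)\|_q$.
\end{cor}

In particular, when $0<\bar\rho<1$ and the variances are finite, the Pearson correlation equals $\pm\bar\rho$ only for a normal pair.

\subsection{Tail dependence}

Let $X,Y$ have continuous distribution functions and copula $C$. They are lower tail dependent if $C(u,u)/u$ does not tend to zero as $u\downarrow0$. Weaker association in the tail is measured by the limit of
\[
\bar\chi(u)=\frac{2\log u}{\log C(u,u)}-1.
\]
For $C=C_\rho$ this limit is $\rho$; see Ledford and Tawn (1996) and Coles et al.\ (1999).

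\begin{cor}\label{tail}
If $\bar\rho<1$, then $C(u,u)\le u^{2/(1+\bar\rho)}$ and $\limsup_{u\downarrow0}\bar\chi(u)\le\bar\rho$. If also $\underline\beta_{2.1},\underline\beta_{1.2}\ge0$, then $\liminf_{u\downarrow0}\bar\chi(u)\ge\underline\rho$. The same bounds hold in the upper tail.
\end{cor}

These conclusions do not depend on the marginal scales, so $\bar\rho$ may be computed after any strictly increasing transformations of $X$ and $Y$. A tail dependent pair therefore has $\bar\rho\ge1$ on every scale.

\begin{exam}{\bf (Frank copula)}
Let $(U,V)$ have the Frank copula with parameter $\gamma>0$. Put $p=1-e^{-\gamma}$ and $a(u)=(1-e^{-\gamma u})/p$. The pair $(a(U),a(V))$ has distribution function $-\gamma^{-1}\log(1-pst)$ on $[0,1]^2$, so
\[
P(a(V)\le t\mid a(U)=s)=\frac{t(1-ps)}{1-pst}.
\]
For $X={\rm logit}\,a(U)$ and $Y={\rm logit}\,a(V)$ this gives
\[
Q^Y_\tau(x)={\rm logit}\,\tau+\log(1+e^x)-\log(1+e^{x-\gamma}).
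\]
The slope is positive and is largest at $x=\gamma/2$. By symmetry, $\bar\rho=\tanh(\gamma/4)$. Hence all events determined by the two columns of a Frank sample, of any size, satisfy (\ref{borell}) with $\rho=\tanh(\gamma/4)$.
\end{exam}

\begin{exam}\label{needed}{\bf (All levels are needed)}
Take the uniform law on the unit square, and move the mass of $[0,\epsilon]^2$ uniformly onto the diagonal of that small square. For $\tau>\epsilon$ both conditional $\tau$-quantiles equal $\tau$, so $\rho_\tau=0$. Yet $C(u,u)=\epsilon u$ for $u\le\epsilon$. Extreme levels therefore cannot be left out of $\bar\rho$.

Next let $X$ be uniform. Let $Y$ equal $X$ with probability $\epsilon$, and an independent uniform variable otherwise. Then $Q^Y_\tau(x)$ is the median of $(\tau-\epsilon)/(1-\epsilon)$, $x$ and $\tau/(1-\epsilon)$. At each $x$ the slope is $1$ on an interval of levels of length $\epsilon$, and is $0$ outside it. Here $\bar\rho=1$ and $C(u,u)\ge\epsilon u$. So the supremum over levels at a point cannot be replaced by an average, and tail dependence can occur at $\bar\rho=1$.
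\end{exam}

\section{Comparison theorem}

A bound on all quantile slopes says that two conditional laws, generated from a common uniform variable, stay close with probability one. In this form the assumption makes sense on any metric space.

Let $X=(X_1,\dots,X_k)$, $k\ge2$, where $X_i$ takes values in a complete separable metric space $(E_i,d_i)$. Let $Z=(Z_1,\dots,Z_k)$ take values in $\R^k$. The subscript $-i$ denotes all coordinates except the $i$th. Let $M=(M_{ji})_{j\ne i}$ be nonnegative numbers.

\medskip
\noindent{\bf Condition U$(M)$.} For each $i$ and all $x,x'$ in a Borel set of probability one for $X_i$, the conditional laws of $X_{-i}$ given $X_i=x$ and given $X_i=x'$ have a coupling $(X_{-i},X'_{-i})$ such that, almost surely,
\[
d_j(X_j,X'_j)\le M_{ji}\,d_i(x,x')\quad\text{for all }j\ne i.
\]

\noindent{\bf Condition L$(M)$.} Each $Z_i$ has a continuous distribution function. For each $i$ and all $z\le z'$ in a Borel set of probability one for $Z_i$, the conditional laws of $Z_{-i}$ given $Z_i=z$ and given $Z_i=z'$ have a coupling such that, almost surely,
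\[
Z'_j-Z_j\ge M_{ji}(z'-z)\quad\text{for all }j\ne i.
\]

A function $\Psi$ on $\R^k$ is supermodular if $\Psi(s\vee t)+\Psi(s\wedge t)\ge\Psi(s)+\Psi(t)$. Its increments in any one coordinate are then nondecreasing in the others. We write $V\lesm W$ if $E\Psi(V)\le E\Psi(W)$ for all bounded continuous supermodular $\Psi$, and use the same notation for copulas; see M\"uller and Scarsini (2000). For a Borel function $f_i:E_i\to\R$, let $f_i^*(Z_i)$ denote the nondecreasing function of $Z_i$ that has the law of $f_i(X_i)$. It is almost surely unique.

\begin{thm}\label{master}
Assume that $X$ satisfies U$(\theta M)$ for some $0<\theta<1$, and that $Z$ satisfies L$(M)$. Then, for all Borel functions $f_i:E_i\to\R$,
\begin{equation}\label{sm}
(f_1(X_1),\dots,f_k(X_k))\lesm(f_1^*(Z_1),\dots,f_k^*(Z_k)).
\end{equation}
\end{thm}

The conditional laws of a normal vector are translates of one another. When its covariances are nonnegative, it therefore satisfies both conditions with the same $M$. This is why normal laws are extremal. Write $C_G$ for the copula of $N_k(0,G)$.

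\begin{cor}\label{gauss}
Let $G$ be positive definite with nonnegative entries, and let $M_{ji}=G_{ji}/G_{ii}$.

(i) If $X$ satisfies U$(M)$, then (\ref{sm}) holds with $Z\sim N_k(0,G)$. In particular, for all Borel sets $A_i\subset E_i$,
\begin{equation}\label{orth}
P(X_1\in A_1,\dots,X_k\in A_k)\le C_G\big(P(X_1\in A_1),\dots,P(X_k\in A_k)\big),
\end{equation}
and, if the $f_i(X_i)$ are integrable,
\begin{equation}\label{stop}
E\Big(\sum_i f_i(X_i)-c\Big)_+\le E\Big(\sum_i f_i^*(Z_i)-c\Big)_+\quad\text{for all }c\in\R.
\end{equation}

(ii) If a random vector in $\R^k$ satisfies L$(M)$, its copula $C$ satisfies $C_G\lesm C$.
\end{cor}

The expected shortfall of a loss $W$ at level $p$ is $\min_c\{c+E(W-c)_+/(1-p)\}$. Thus (\ref{stop}) orders the expected shortfalls of the two sums at every level.

For $k=2$, any two positive numbers with product below one are the two regression slopes of a normal pair. The correlation of that pair is their geometric mean.

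\begin{cor}\label{two}
If $(X_1,X_2)$ satisfies U$(M)$ and $\rho=\sqrt{M_{12}M_{21}}<1$, then for all Borel sets $A,B$, with $u=P(X_1\in A)$ and $v=P(X_2\in B)$,
\[
C_{-\rho}(u,v)\le P(X_1\in A,\ X_2\in B)\le C_\rho(u,v).
\]
\end{cor}

\begin{exam}{\bf (Random vectors)}
Jointly normal vectors $X_i\in\R^n$ with ${\rm Cov}(X_i,X_j)=G_{ij}I_n$ satisfy the hypothesis of Corollary \ref{gauss}(i). In this case (\ref{orth}) is the inequality of Borell (1985) for $k=2$ and of Neeman (2014) for general $k$. Neither is used in our proof.

Now let $(X_1,X_2)$ have density $e^{-H}$ on $\R^m\times\R^n$, where $H$ is $C^2$ and
\[
\nabla_x^2H\ge aI,\qquad\nabla_y^2H\ge bI,\qquad\|\nabla_x\nabla_yH\|_{\rm op}\le c<\sqrt{ab},\qquad a,b>0.
\]
Khudiakova et al.\ (2024) show the following. If a $b$-strongly log-concave law is reweighted by the exponential of an $\ell$-Lipschitz function, the two laws have a coupling at distance at most $\ell/b$ almost surely. Hence U$(M)$ holds with $M_{21}=c/b$ and $M_{12}=c/a$. Corollary \ref{two} gives (\ref{borell}) with $\rho=c/\sqrt{ab}$, whatever the dimensions.
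\end{exam}

For a Markov time series, one forward and one backward bound control the whole path.

\begin{cor}\label{markov}
Let $X_1,\dots,X_k$ be a stationary real Markov chain for which $(X_1,X_2)$ has $\bar\rho<1$. Then (\ref{sm})--(\ref{stop}) hold for the normal autoregression $Z$ with $G_{ij}=\bar\rho^{|i-j|}$.
\end{cor}

\section{Several variables}

Multiple quantile regression conditions each variable on all the others. Let $X$ take values in a product of intervals $I_1\times\dots\times I_k$. Let $Q_{i,\tau}(x_{-i})\in I_i$ be a version of the conditional quantile function of $X_i$ given $X_{-i}=x_{-i}$, defined for all $x_{-i}\in\prod_{j\ne i}I_j$. Inequalities and absolute values of vectors and matrices are taken entry by entry.

\medskip
\noindent{\bf Condition A1.} There is a symmetric matrix $R\ge0$, with zero diagonal and largest eigenvalue less than one, such that for all $i,\tau,x,x'$,
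\begin{equation}\label{A1}
|Q_{i,\tau}(x'_{-i})-Q_{i,\tau}(x_{-i})|\le\sum_{j\ne i}R_{ij}|x'_j-x_j|.
\end{equation}

\noindent{\bf Condition A2.} Each $X_i$ has a continuous distribution function. There is a symmetric matrix $\underline R$, $0\le\underline R\le R$, such that for all $i,\tau$ and $x\le x'$,
\begin{equation}\label{A2}
Q_{i,\tau}(x'_{-i})-Q_{i,\tau}(x_{-i})\ge\sum_{j\ne i}\underline R_{ij}(x'_j-x_j).
\end{equation}

Put $G=(I-R)^{-1}=\sum_{n\ge0}R^n$ and $\underline G=(I-\underline R)^{-1}$. Both are positive definite with nonnegative entries. The law $N_k(0,G)$ has partial correlations $R_{ij}$. Its conditional quantiles are $\Phi^{-1}(\tau)+\sum_jR_{ij}x_j$, where $\Phi$ is the standard normal distribution function, so it satisfies A1.

The variables may be rescaled to obtain symmetry. Suppose, for example, that (\ref{A1}) holds with numbers $b_{ij}$ that are positive in both directions on the edges of a forest and zero elsewhere. Rescaling along the edges then gives (\ref{A1}) with $R_{ij}=\sqrt{b_{ij}b_{ji}}$, a partial version of the quantile correlation.

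The next lemma is an almost sure version of the coupling argument of Dobrushin (1970).

\begin{lem}\label{dob}
Assume A1. Let $S$ be a nonempty proper subset of $\{1,\dots,k\}$, with complement $T$. Then $G_{TS}G_{SS}^{-1}\ge0$. For all $x,x'$ in a Borel set of probability one for $X_S$, the conditional laws of $X_T$ given $X_S=x$ and given $X_S=x'$ have a coupling with
\[
|X'_T-X_T|\le G_{TS}G_{SS}^{-1}|x'-x|\quad\text{almost surely}.
\]
If A2 also holds and $x\le x'$, the coupling can be chosen with $X'_T-X_T\ge\underline G_{TS}\underline G_{SS}^{-1}(x'-x)$.
\end{lem}

\begin{thm}\label{multi}
Assume A1. Then (\ref{sm})--(\ref{stop}) hold with $G=(I-R)^{-1}$ and $Z\sim N_k(0,G)$. If A2 also holds, the copula $C$ of $X$ satisfies
\[
C_{\underline G}\lesm C\lesm C_G.
\]
\end{thm}

\begin{thm}\label{groups}
Assume A1. Let $S_1,S_2$ be disjoint nonempty sets of indices. Let $\rho$ be the first canonical correlation of $Z_{S_1}$ and $Z_{S_2}$, where $Z\sim N_k(0,G)$. Then for all Borel sets $A,B$, with $u=P(X_{S_1}\in A)$ and $v=P(X_{S_2}\in B)$,
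\[
C_{-\rho}(u,v)\le P(X_{S_1}\in A,\ X_{S_2}\in B)\le C_\rho(u,v).
\]
The conclusions of Corollary \ref{corr} hold for $X_{S_1},X_{S_2}$, with $\rho$ in place of $\bar\rho$.
\end{thm}

Both theorems are sharp for every $R$. For $X=Z$, the upper bounds are attained by nondecreasing $f_i$ in the first theorem, and by half-spaces defined by the canonical variates in the second.

The slope conditions can often be checked without computing quantiles. Subscripts on $H$ denote partial derivatives.

\begin{prop}\label{hess}
Let $X$ have density $e^{-H}$ on a product of open intervals. Assume that $H$ is $C^2$, that $H_{ii}\ge0$, and that $e^{-H}$ is integrable along every coordinate line. If $|H_{ij}|\le R_{ij}H_{ii}$ for all $j\ne i$, then (\ref{A1}) holds. If the domain is $\R^k$ and $-H_{ij}\ge\underline R_{ij}H_{ii}$ for all $j\ne i$, then (\ref{A2}) holds.
\end{prop}

\begin{exam}{\bf (Selection)}
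Let $R$ be as in A1. Condition $N_k(0,(I-R)^{-1})$ on a product of open intervals, or reweight it by a product of smooth positive log-concave functions of single coordinates. Then $H_{ii}\ge1$ and $H_{ij}=-R_{ij}$, so A1 still holds. Such selection can only lower the copula in the supermodular order. In particular, a normal pair with correlation $0\le\rho<1$ still satisfies (\ref{borell}) after conditioning on a joint tail.
\end{exam}

\begin{exam}{\bf (Multimodal laws)}
On $\R^k$, let
\[
H=\sum_i\{V_i(x_i)+W_i(x_i)\}-\sum_{i<j}J_{ij}x_ix_j,
\]
where $V_i''\ge1$, each $W_i$ is continuous with $\sup W_i-\inf W_i\le w$, and $J$ is symmetric with zero diagonal. The conditional density of $X_i$ is $p(y)\propto e^{-V_i(y)-W_i(y)+hy}$, with $h=\sum_jJ_{ij}x_j$. Each of its quantiles $q$ satisfies
\[
\frac{\partial q}{\partial h}=\frac1{p(q)}\iint_{y<q<y'}(y'-y)\,p(y)p(y')\,dy\,dy'.
\]
For $W_i=0$ this is at most $1$, by the proof of Proposition \ref{hess}. Including $W_i$ multiplies $p$ by a factor between $c$ and $ce^w$, for some $c\le1$. The derivative is therefore at most $e^{2w}$. So A1 holds with $R=e^{2w}|J|$ whenever this matrix has largest eigenvalue below one, although the conditional densities may have many modes.
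\end{exam}

\section{Conclusion}

The geometric mean proposed by Choi and Shin has an exact probabilistic meaning when it is formed from uniform bounds on the true quantile slopes. If it is below one, it is the correlation of the normal pair that is the worst case for all joint events. Under Condition A1, the same is true of the normal law built from the partial slopes.

The results require bounds at all levels, and Example \ref{needed} shows that central levels alone do not suffice. We have not studied the estimation of these bounds. We also leave open whether Theorem \ref{multi} holds with $R_{ij}=\sqrt{b_{ij}b_{ji}}$ when the slope bounds $b_{ij}$ cannot be made symmetric by rescaling.

\section*{Appendix - proofs}

The proofs follow the order of the statements. Those of Theorem \ref{master} and Corollaries \ref{gauss} and \ref{two} use no result of Section 2.

\medskip
\noindent{\bf Proof of Proposition \ref{link}.}
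Extend $Q=Q^Y_\tau$ to $\R$ with Lipschitz constant $\bar\beta_{2.1}$. Suppose that a line $\ell$ minimizing the expected check loss has slope greater than $\bar\beta_{2.1}$. Then $\ell-Q$ increases strictly from $-\infty$ to $\infty$, and vanishes at some $x_0$. The line through $(x_0,Q(x_0))$ with slope $\bar\beta_{2.1}$ lies between $Q$ and $\ell$, and differs from $\ell$ except at $x_0$. Given $X=x$, the expected check loss is convex, with its unique minimum at $Q(x)$. So the new line has strictly smaller conditional loss for $x\ne x_0$. As $X$ is nonconstant, this is a contradiction. Slopes below $-\bar\beta_{2.1}$, and the regression of $X$ on $Y$, are treated in the same way. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{pair}.}
(i) Give $\R^n$ the $\ell^1$ metric, and let $U_1,\dots,U_n$ be independent uniform variables. The vectors $(Q^Y_{U_t}(x_t))_{t\le n}$ and $(Q^Y_{U_t}(x'_t))_{t\le n}$ have the conditional laws of $\mathbf Y$ given $\mathbf X=x$ and given $\mathbf X=x'$. Their distance is at most $\bar\beta_{2.1}\|x-x'\|_1$. The reverse direction is similar. Thus U$(M)$ holds with $M_{21}=\bar\beta_{2.1}$ and $M_{12}=\bar\beta_{1.2}$, and Corollary \ref{two} applies.

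(ii) The upper bound is a case of (i). The same coupling shows that $(X,Y)$ satisfies L$(M)$ with $M_{21}=\underline\beta_{2.1}$ and $M_{12}=\underline\beta_{1.2}$. If both are positive, apply Corollary \ref{gauss}(ii) with the matrix (\ref{G2}) below. Otherwise $\underline\rho=0$, and we use L$(0)$ and $G=I$. $\Box$

\medskip
\noindent{\bf Proof of Corollary \ref{corr}.}
Let $(Z_1,Z_2)$ be standard normal with correlation $\bar\rho$. Write $f,g,f^*,g^*$ for $f(\mathbf X)$, $g(\mathbf Y)$, $f^*(Z_1)$, $g^*(Z_2)$. By Theorem \ref{pair},
\begin{equation}\label{surv}
P(f>s,\ g>t)\le P(f^*>s,\ g^*>t)\quad\text{for all }s,t.
\end{equation}

(i) Standardize $f$ and $g$. Let $a_r,b_r$ be the coefficients of $f^*,g^*$ in the orthonormal Hermite basis. Hoeffding's covariance formula and (\ref{surv}) give
\[
E[fg]\le E[f^*g^*]=\sum_{r\ge1}\bar\rho^{\,r}a_rb_r\le\bar\rho.
\]
Suppose $E[fg]=\bar\rho>0$. Equality in the last step forces $f^*=Z_1$ and $g^*=Z_2$. Equality in the first step forces equality in (\ref{surv}) almost everywhere, hence everywhere by right continuity. So $(f,g)$ has the law of $(Z_1,Z_2)$. For negative correlation, replace $g$ by $-g$.

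(ii) We may take $f,g\ge0$. Integrating (\ref{surv}) over $s,t>0$ gives $E[fg]\le E[f^*g^*]$. Nelson's inequality for the normal pair states that $E[f^*g^*]\le\|f^*\|_p\|g^*\|_q$ when $(p-1)(q-1)\ge\bar\rho^2$. These norms equal those of $f$ and $g$. $\Box$

\medskip
\noindent{\bf Proof of Corollary \ref{tail}.}
The first bound is Corollary \ref{corr}(ii) for indicators, with $p=q=1+\bar\rho$. The bounds for $\bar\chi(u)$ follow from Theorem \ref{pair}, since $\bar\chi(u)$ increases with $C(u,u)$. The upper tail probability $2u-1+C(1-u,1-u)$ also increases with $C$, and equals $C_\rho(u,u)$ when $C=C_\rho$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{master}.}
Take $X$ and $Z$ independent. Until the last step, fix $m\ge1$ and a supermodular function $\Psi$ on $\{0,\dots,m\}^k$.

For $L>0$, let $\mathcal F_i(L)$ be the class of functions on $E_i\times\R$ of the form
\[
F(x,z)=\#\{l\in\{1,\dots,m\}:a_l(x)\le z\},
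\]
where each $a_l$ is $L$-Lipschitz or is identically $+\infty$ or $-\infty$. Such a function is Borel and satisfies
\begin{equation}\label{cone}
F(x',z')\ge F(x,z)\quad\text{whenever}\quad z'-z\ge L\,d_i(x,x').
\end{equation}
Inside expectations and probabilities, $F_i$ stands for $F_i(X_i,Z_i)$. For $\epsilon>0$ put
\[
J(F_1,\dots,F_k)=E\Big[\Psi(F_1,\dots,F_k)+\epsilon\sum_iF_i\arctan Z_i\Big].
\]
The second term serves only to break ties.

\smallskip
\emph{Step 1: one improvement.} Suppose that $F_j\in\mathcal F_j(L)$ for all $j$, and fix $i$. We show that $F_i$ can be replaced by a member of $\mathcal F_i(\theta L)$ with the same law, without decreasing $J$.

Let $D\subset E_i\times\R$ be the product of the two sets of probability one in Conditions U$(\theta M)$ and L$(M)$. For $(x,z)\in D$ and $l\in\{0,\dots,m\}$ define
\[
K_l(x,z)=E[\Psi(l,F_{-i})\mid X_i=x,\ Z_i=z]+\epsilon\,l\arctan z.
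\]
Here $l$ is placed in the $i$th position, and the expectation is taken under the product of the two conditional laws. The $K_l$ are bounded and Borel. Moreover, $J$ equals $E[K_{F_i}(X_i,Z_i)]$ plus a term that does not involve $F_i$.

Write $(x,z)\preceq(x',z')$ if $z'-z\ge\theta L\,d_i(x,x')$. For two such points of $D$, take the couplings in U$(\theta M)$ and L$(M)$ independently of each other. Almost surely, for all $j\ne i$,
\begin{equation}\label{key}
Z'_j-Z_j\ge M_{ji}(z'-z)\ge L\,\theta M_{ji}\,d_i(x,x')\ge L\,d_j(X_j,X'_j).
\end{equation}
By (\ref{cone}), $F_j(X'_j,Z'_j)\ge F_j(X_j,Z_j)$ for all $j\ne i$. Supermodularity now shows that, for $l<l'$,
\begin{equation}\label{incr}
K_{l'}-K_l\text{ is nondecreasing for }\preceq\text{ on }D,\text{ and strictly increasing in }z\text{ for fixed }x.
\end{equation}

Let $p_l=P(F_i=l)$ and $\Lambda=\{l:p_l>0\}$. For $\lambda\in\R^\Lambda$ put
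\[
\varphi(\lambda)=E\max_{l\in\Lambda}\{K_l(X_i,Z_i)-\lambda_l\}+\sum_{l\in\Lambda}p_l\lambda_l.
\]
This function is continuous, and is unchanged when a constant is added to all $\lambda_l$. If $\min_l\lambda_l=0$, then $\varphi(\lambda)\ge\sum_lp_l\lambda_l-\max_l\|K_l\|_\infty$. Hence $\varphi$ attains its minimum at some $\lambda$.

Let $\tilde F(x,z)$ be the largest $l\in\Lambda$ that maximizes $K_l(x,z)-\lambda_l$. By (\ref{incr}), for each $x$ ties occur for only finitely many $z$. Since $Z_i$ has no atoms and is independent of $X_i$, ties have probability zero. Dominated convergence then gives
\[
0=\frac{\partial\varphi}{\partial\lambda_l}=p_l-P(\tilde F=l),
\]
so $\tilde F$ has the law of $F_i$. Almost surely $K_{\tilde F}-\lambda_{\tilde F}\ge K_{F_i}-\lambda_{F_i}$. On taking expectations the terms in $\lambda$ cancel. Thus replacing $F_i$ by $\tilde F$ does not decrease $J$.

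The function $\tilde F$ is nondecreasing for $\preceq$, by the argument of Topkis (1978). Indeed, the value $\tilde F(x,z)$ does at least as well as every smaller value at $(x,z)$. By (\ref{incr}), it still does so at any $(x',z')\succeq(x,z)$, and hence $\tilde F(x',z')\ge\tilde F(x,z)$.

Finally, for $l=1,\dots,m$ and $x\in E_i$ put
\[
a_l(x)=\inf\{z'+\theta L\,d_i(x,x'):(x',z')\in D,\ \tilde F(x',z')\ge l\}.
\]
Each $a_l$ is $\theta L$-Lipschitz or is identically $+\infty$ or $-\infty$. For $(x,z)\in D$, the inequality $\tilde F(x,z)\ge l$ implies $z\ge a_l(x)$. By monotonicity, $z>a_l(x)$ implies $\tilde F(x,z)\ge l$. Since $P(Z_i=a_l(X_i))=0$, the function $\tilde F$ agrees almost surely with the member of $\mathcal F_i(\theta L)$ defined by these $a_l$. This completes Step 1.

\smallskip
\emph{Step 2: iteration.} Start from $F_i\in\mathcal F_i(L)$, and apply Step 1 to $i=1,\dots,k$ in turn. This is allowed because $\mathcal F_i(\theta L)\subset\mathcal F_i(L)$. After $n$ such rounds we have functions $F_i^{(n)}\in\mathcal F_i(\theta^nL)$ with the original laws, and $J(F^{(n)})\ge J(F)$.

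Fix $x_0\in E_i$ and put $h_n(z)=F_i^{(n)}(x_0,z)$. Let $\omega$ be the modulus of continuity of the distribution function of $Z_i$. Each threshold of $F_i^{(n)}$ changes by at most $\theta^nL\,d_i(x,x_0)$ between $x_0$ and $x$. Therefore
\[
P\big(F_i^{(n)}\ne h_n(Z_i)\big)\le m\,E\,\omega\big(\theta^nL\,d_i(X_i,x_0)\big)\to0
\]
by bounded convergence. The upper level sets of nondecreasing functions $h,h':\R\to\{0,\dots,m\}$ are nested half-lines, so
\begin{equation}\label{nest}
P\big(h(Z_i)\ne h'(Z_i)\big)\le\sum_{l=1}^m\big|P(h(Z_i)\ge l)-P(h'(Z_i)\ge l)\big|.
\end{equation}
Let $F_i^*$ be the nondecreasing function of $Z_i$ with the law of $F_i$. The last two displays give $P(F_i^{(n)}\ne F_i^*)\to0$, and hence $J(F)\le J(F^*)$. Neither $F$ nor $F^*$ depends on $\epsilon$. Letting $\epsilon\downarrow0$ gives
\begin{equation}\label{lip}
E\Psi(F_1,\dots,F_k)\le E\Psi(F_1^*,\dots,F_k^*).
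\end{equation}

\emph{Step 3: approximation.} Let $f_i:E_i\to\{0,\dots,m\}$ be Borel. Bounded Lipschitz functions are dense in $L^1$, so there are Lipschitz functions $g_{ir}$ with $g_{ir}(X_i)\to f_i(X_i)$ in probability as $r\to\infty$. The functions
\[
F_{ir}(x,z)=\#\{l\in\{1,\dots,m\}:g_{ir}(x)+z/r\ge l-\tfrac12\}
\]
belong to $\mathcal F_i(L_r)$ for some finite $L_r$, and $P(F_{ir}\ne f_i(X_i))\to0$. By (\ref{nest}), also $P(F_{ir}^*\ne f_i^*(Z_i))\to0$. So (\ref{lip}) gives
\[
E\Psi(f_1(X_1),\dots,f_k(X_k))\le E\Psi(f_1^*(Z_1),\dots,f_k^*(Z_k)).
\]
By relabelling the values in increasing order, the same holds for all $f_i$ with finitely many values and all supermodular $\Psi$ on $\R^k$.

For general $f_i$, choose nondecreasing finite-valued functions $q_r$ on $\R$ that converge pointwise to the identity. Then $(q_r\circ f_i)^*=q_r\circ f_i^*$ almost surely. For bounded continuous $\Psi$, bounded convergence gives (\ref{sm}). $\Box$

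\medskip
\noindent{\bf Proof of Corollary \ref{gauss}.}
Divide the $j$th metric, and the $j$th coordinate of each real vector, by $\sqrt{G_{jj}}$. We may then assume that $G$ is a correlation matrix and that $M_{ji}=G_{ji}<1$ for $j\ne i$.

(i) Let $N$ be standard normal and independent of $Z$. For $0<\delta<1$ put $Z_i^\delta=\sqrt{1-\delta}\,Z_i+\sqrt\delta\,N$. The correlations of $Z^\delta$ are $M^\delta_{ji}=(1-\delta)G_{ji}+\delta>M_{ji}$, so $M\le\theta M^\delta$ for some $\theta\in(0,1)$. The vector $(Z_j^\delta-M^\delta_{ji}Z_i^\delta)_{j\ne i}$ is independent of $Z_i^\delta$, so $Z^\delta$ satisfies L$(M^\delta)$. Theorem \ref{master} gives (\ref{sm}) for $Z^\delta$. The functions $f_i^*$ do not depend on $\delta$ and are continuous almost everywhere. Letting $\delta\downarrow0$ proves (\ref{sm}).

For (\ref{orth}), take $f_i=1_{A_i}$ and $\Psi(t)=\prod_i\min\{(t_i)_+,1\}$, and use the symmetry of $Z$. For (\ref{stop}), take $\Psi(t)=(\sum_i\max\{-r,\min\{t_i,r\}\}-c)_+$ and let $r\to\infty$.

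(ii) The normal vector with covariance matrix $\theta G+(1-\theta)I$ satisfies U$(\theta M)$. Apply Theorem \ref{master} with this vector in the role of $X$, the given vector in the role of $Z$, and $f_i=\Phi$. This gives $C_{\theta G+(1-\theta)I}\lesm C$. Let $\theta\uparrow1$. $\Box$

\medskip
\noindent{\bf Proof of Corollary \ref{two}.}
By increasing the constants slightly and passing to the limit, we may assume that $M_{12},M_{21}>0$. The matrix
\begin{equation}\label{G2}
G=\begin{pmatrix}M_{12}&M_{12}M_{21}\\M_{12}M_{21}&M_{21}\end{pmatrix}
\end{equation}
is positive definite, has correlation $\rho$, and satisfies $G_{ji}/G_{ii}=M_{ji}$. So (\ref{orth}) gives the upper bound. Applying it to the complement of $B$ gives the lower bound, since $u-C_\rho(u,1-v)=C_{-\rho}(u,v)$. $\Box$

\medskip
\noindent{\bf Proof of Corollary \ref{markov}.}
As above, we may take both slope bounds positive. Give the $t$th coordinate the metric $d_t(x,x')=(\bar\beta_{1.2}/\bar\beta_{2.1})^{t/2}|x-x'|$. All forward and backward one-step quantile functions then have Lipschitz constant at most $\bar\rho$.

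Given $X_i$, the future and the reversed past are independent Markov chains. For almost every starting value, they stay almost surely in the sets on which the slope bounds hold. Generate them from two such values $x,x'$, using the quantile functions and common independent uniform variables. This gives $d_j(X_j,X'_j)\le\bar\rho^{|i-j|}d_i(x,x')$ for all $j$. Apply Corollary \ref{gauss}(i). $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{dob}.}
The matrix $R_{TT}$ is nonnegative, with spectral radius less than one. The $(T,S)$ block of $(I-R)G=I$ gives
\[
G_{TS}G_{SS}^{-1}=(I-R_{TT})^{-1}R_{TS}\ge0,
\]
and the same identity holds for $\underline G,\underline R$.

Fix the coordinates in $S$ at $x$, and let $y$ denote the coordinates in $T$. A \emph{sweep} replaces each $y_j$ in turn by $Q_{j,U}$ evaluated at the current values of the other coordinates, with a new uniform variable $U$ each time. A sweep preserves the law of $X$ and leaves $X_S$ unchanged. By uniqueness of conditional laws, it preserves the law $\pi_x$ of $X_T$ given $X_S=x$, for all $x$ in a Borel set of probability one. We use only such $x$.

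Put $e=(I-R_{TT})^{-1}\mathbf1\ge\mathbf1$. Then $R_{TT}e=e-\mathbf1\le\kappa e$ for some $\kappa<1$. Run two chains with the same $x$ and the same uniform variables. By (\ref{A1}), if $|y-y'|\le ce$ before a sweep, then $|y-y'|\le\kappa ce$ after it. Comparison with a chain started from $\pi_x$ shows that the chain started from a fixed point $y^0$ converges in law to $\pi_x$.

Now run the chains for $x$ and for $x'$ from $y^0$, with common uniform variables. The vector $w=G_{TS}G_{SS}^{-1}|x'-x|$ satisfies $w=R_{TT}w+R_{TS}|x'-x|$. By (\ref{A1}), every update preserves the inequality $|y'-y|\le w$, which holds at the start. The joint laws of the two chains are tight. Any weak limit point is a coupling of $\pi_x$ and $\pi_{x'}$ supported on the closed set $\{|y'-y|\le w\}$.

Assume A2 and $x\le x'$. Put $w^0=0$ and $w^{n+1}=\underline R_{TT}w^n+\underline R_{TS}(x'-x)$. These vectors increase to $\underline G_{TS}\underline G_{SS}^{-1}(x'-x)$. By (\ref{A2}) and induction over the updates, $y'-y\ge w^n$ after $n$ sweeps. The limit coupling therefore satisfies the stated lower bound. $\Box$

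\medskip
\noindent{\bf Proof of Theorem \ref{multi}.}
Lemma \ref{dob} with $S=\{i\}$ shows that $X$ satisfies U$(M)$ with $M_{ji}=G_{ji}/G_{ii}$. Under A2, it also shows that $X$ satisfies L$(\underline M)$ with $\underline M_{ji}=\underline G_{ji}/\underline G_{ii}$. Apply Corollary \ref{gauss}. For $C\lesm C_G$, take $f_i$ to be the distribution function of $X_i$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{groups}.}
Put $N_{21}=G_{S_2S_1}G_{S_1S_1}^{-1}$ and $N_{12}=G_{S_1S_2}G_{S_2S_2}^{-1}$. Both are nonnegative by Lemma \ref{dob}. The nonzero eigenvalues of $N_{12}N_{21}$ are the nonzero squared canonical correlations. Hence
\[
N=\begin{pmatrix}0&N_{12}\\N_{21}&0\end{pmatrix}
\]
has spectral radius $\rho$, and $\rho<1$ because $G$ is positive definite.

For $\rho<r<1$, the vector $e=\sum_{n\ge0}r^{-n}N^n\mathbf1$ is positive and satisfies $Ne\le re$. Give $\R^{S_a}$ the metric $\max_{j\in S_a}|x_j-x'_j|/e_j$, for $a=1,2$. By Lemma \ref{dob}, the pair $(X_{S_1},X_{S_2})$ satisfies U$(M)$ with $M_{12}=M_{21}=r$. Apply Corollary \ref{two} and let $r\downarrow\rho$. The last assertion follows because the proof of Corollary \ref{corr} uses only the bound for events. $\Box$

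\medskip
\noindent{\bf Proof of Proposition \ref{hess}.}
Write $y$ for the $i$th coordinate, $x,x'$ for two values of the other coordinates, and $p(y\mid x)$ for the conditional density. Put $\delta=\sum_{j\ne i}R_{ij}|x'_j-x_j|$. If $y$ and $y+\delta$ lie in $I_i$, the derivative of $H_i$ along the segment from $(y,x)$ to $(y+\delta,x')$ is
\[
H_{ii}\delta+\sum_{j\ne i}H_{ij}(x'_j-x_j)\ge0.
\]
So $p(y+\delta\mid x')/p(y\mid x)$ is nonincreasing on $I_i\cap(I_i-\delta)$. Points at which only the numerator is positive lie to the left, and points at which only the denominator is positive lie to the right. The difference of the two densities therefore changes sign at most once, from positive to negative. This gives $Q_{i,\tau}(x')-\delta\le Q_{i,\tau}(x)$ for all $\tau$. Exchanging $x$ and $x'$ proves (\ref{A1}).

For (\ref{A2}), take $x\le x'$ and $\delta=\sum_{j\ne i}\underline R_{ij}(x'_j-x_j)$. The displayed derivative is now nonpositive, so the ratio is nondecreasing on $\R$. Hence $Q_{i,\tau}(x')-\delta\ge Q_{i,\tau}(x)$. $\Box$

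\section*{References}
{\small
\refmark Adrian, T., Brunnermeier, M. K. 2016. CoVaR, American Economic Review, 106, 1705-1741.

\refmark Bakry, D., Ledoux, M. 1996. L\'evy-Gromov's isoperimetric inequality for an infinite dimensional diffusion generator, Inventiones Mathematicae, 123, 259-281.

\refmark Borell, C. 1985. Geometric bounds on the Ornstein-Uhlenbeck velocity process, Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete, 70, 1-13.

\refmark Breiman, L., Friedman, J. H. 1985. Estimating optimal transformations for multiple regression and correlation, Journal of the American Statistical Association, 80, 580-598.

\refmark Burchard, A., Schmuckenschl\"ager, M. 2001. Comparison theorems for exit times, Geometric and Functional Analysis, 11, 651-692.

\refmark Caputo, P., M\"unch, F., Salez, J. 2025. Entropy and curvature: beyond the Peres-Tetali conjecture, Transactions of the American Mathematical Society, 378.

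\refmark Caputo, P., Salez, J. 2024. Entropy factorization via curvature, arXiv preprint.

\refmark Choi, J.-E., Shin, D. W. 2018. Quantile correlation coefficient: a new tail dependence measure, arXiv:1803.06200.

\refmark Coles, S., Heffernan, J., Tawn, J. 1999. Dependence measures for extreme value analyses, Extremes, 2, 339-365.

\refmark Dobrushin, R. L. 1970. Prescribing a system of random variables by conditional distributions, Theory of Probability and Its Applications, 15, 458-486.

\refmark Eldan, R. 2015. A two-sided estimate for the Gaussian noise stability deficit, Inventiones Mathematicae, 201, 561-624.

\refmark F\"ollmer, H. 1982. A covariance estimate for Gibbs measures, Journal of Functional Analysis, 46, 387-395.

\refmark Gebelein, H. 1941. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung, Zeitschrift f\"ur Angewandte Mathematik und Mechanik, 21, 364-379.

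\refmark Isaksson, M., Mossel, E. 2012. Maximally stable Gaussian partitions with discrete applications, Israel Journal of Mathematics, 189, 347-396.

\refmark Ivanisvili, P., Volberg, A. 2015. Bellman partial differential equation and the hill property for classical isoperimetric problems, arXiv:1506.03409.

\refmark Khudiakova, K. A., Maas, J., Pedrotti, F. 2024. $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model, arXiv preprint.

\refmark Ledford, A. W., Tawn, J. A. 1996. Statistics for near independence in multivariate extreme values, Biometrika, 83, 169-187.

\refmark Ledoux, M. 2014. Remarks on Gaussian noise stability, Brascamp-Lieb and Slepian inequalities, Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics, 2116, 309-333.

\refmark Mossel, E., Neeman, J. 2015. Robust optimality of Gaussian noise stability, Journal of the European Mathematical Society, 17, 433-482.

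\refmark M\"uller, A., Scarsini, M. 2000. Some remarks on the supermodular order, Journal of Multivariate Analysis, 73, 107-119.

\refmark Neeman, J. 2014. A multidimensional version of noise stability, Electronic Communications in Probability, 19.

\refmark Nelson, E. 1973. The free Markoff field, Journal of Functional Analysis, 12, 211-227.

\refmark Ollivier, Y. 2009. Ricci curvature of Markov chains on metric spaces, Journal of Functional Analysis, 256, 810-864.

\refmark Tj{\o}stheim, D., Otneim, H., St{\o}ve, B. 2018. Statistical dependence: beyond Pearson's $\rho$, arXiv:1809.10455.

\refmark Topkis, D. M. 1978. Minimizing a submodular function on a lattice, Operations Research, 26, 305-321.
\par}

\end{document}
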